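# A short proof of the error bound for physics-informed neural networks under imperfect contact conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oh and Jo bounded the piecewise $H^1$-error of a physics-informed neural network (PINN) for the steady heat equation with Kapitza resistance by the residuals of the network. We give a short proof of their theorem for Lipschitz subdomains, with positive piecewise constant conductivity and a positive Kapitza constant. The proof applies Green's formula to two vector fields. The only other fact it takes from Sobolev space theory is the trace inequality, and no Poincaré inequality is assumed. The resulting bound is stronger than the original: the square root of the interface residual disappears, and the $C^1$-norms of the solution and the network multiply only the square root of the boundary residual. An example shows that this last exponent cannot be increased in general.

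**Keywords:** physics-informed neural network; imperfect contact; error analysis; Green's formula

**Mathematics Subject Classification:** 65N12, 65N15

## 1. Introduction

When two materials touch imperfectly, heat crossing their interface produces a jump in temperature. In Kapitza's model the jump is a constant multiple of the normal flux, so it is not known in advance. Finite element methods account for this condition through an interface term in the bilinear form [1]. Oh and Jo [2] instead placed it in the loss functional of a PINN, using the axis-augmented networks of [3].

Their main theorem [2, Theorem 3.3] concerns a solution $T\in H^2(\Omega^\pm)\cap C^1(\Omega^\pm)$. In the notation recalled below, it states that every network $T_\theta\in\mathcal N_n^\pm$ satisfies

$$
\|T-T_\theta\|_{1,\Omega^\pm}^2+\|[T-T_\theta]_\Gamma\|_{0,\Gamma}^2
\le C_*\Big(\mathcal R(T_\theta)+\mathcal R^\Gamma(T_\theta)^{1/2}+\mathcal R^\partial(T_\theta)^{1/2}\Big). \tag{1.1}
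$$

Here $\mathcal R$, $\mathcal R^\Gamma$ and $\mathcal R^\partial$ are the total, interface and boundary residuals. The constant $C_*$ depends only on $\Omega$, $\Gamma$, $k$, $\alpha$ and the piecewise $C^1$-norms of $T$ and $T_\theta$. The proof in [2] begins with a Poincaré inequality for piecewise $H^1$-functions, quoted from [4, Lemma 1]. It then rewrites the energy identity with interface averages, estimates six terms, and selects four parameters in Young's inequality.

We know of no other proof of (1.1). Energy estimates for PINNs with constants depending on the network appear in [5], and the effect of an $L^2$ boundary penalty is studied in [6, 7]. For interfaces with prescribed jumps, elliptic regularity gives $H^2$-estimates under stronger penalties [8] and $L^2$-estimates under $L^2$ penalties [9]. These results do not treat the Kapitza condition.

In this work, we prove (1.1) by inserting two vector fields into one Green's formula. With $v$ denoting the error, the field $k\nabla v$ controls the gradient and the jump of $v$, as in the energy argument of [2]. The field $v\mathbf x$ controls $v$ itself. The second choice is the classical multiplier behind Friedrichs' inequality. Kawecki [10, Lemma 3.43] used it for discontinuous finite element functions, and Zhang [11, Lemma 3.1] made a similar computation. Our contribution is to combine these two known devices so that all interior and interface terms on the right-hand side share one factor, the norm of the error. They can then be estimated together.

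This has three benefits: 1) the proof needs no quoted Poincaré inequality, compactness argument, interface averages or adjustable parameters; 2) the term $\mathcal R^\Gamma(T_\theta)^{1/2}$ drops out; 3) the coefficient of $\mathcal R(T_\theta)$ is independent of both the solution and the network.

Section 2 recalls the problem and the networks, and Section 3 contains the proof. Section 4 gives an example on sharpness, and Section 5 concludes.

## 2. Method

We follow the notation of [2]. The norm of $H^s(G)$ is $\|\cdot\|_{s,G}$, and the inner product of $L^2(G)$ is $(\cdot,\cdot)_G$. Functions in $C^j(G)$ are $C^j$ up to the boundary.

### 2.1. Heat equation with Kapitza resistance

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. We assume that it is the disjoint union of two open sets $\Omega^+$, $\Omega^-$ with Lipschitz boundaries and the interface $\Gamma=\Omega\cap\partial\Omega^+=\Omega\cap\partial\Omega^-$. The two sets need not be connected, and $\Gamma$ may reach $\partial\Omega$. The regularity of the subdomains is left implicit in [2]. The Lipschitz condition is the standard setting for the traces, integrations by parts and Sobolev extensions used there, and it covers all examples of that paper.

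Let $\mathbf n_\Gamma$ be the unit normal on $\Gamma$ pointing out of $\Omega^-$, and let $\mathbf n_\Omega$ be the outer unit normal on $\partial\Omega$. We write $v^\pm=v|_{\Omega^\pm}$ and $[v]_\Gamma=v^+-v^-$. The spaces $H^j(\Omega^\pm)$ and $C^j(\Omega^\pm)$ consist of functions having the indicated regularity on each subdomain, with norms

$$
\|v\|_{j,\Omega^\pm}^2=\|v^+\|_{j,\Omega^+}^2+\|v^-\|_{j,\Omega^-}^2,\qquad
\|v\|_{C^j(\Omega^\pm)}=\|v^+\|_{C^j(\Omega^+)}+\|v^-\|_{C^j(\Omega^-)}.
$$

Derivatives are always taken on each subdomain separately.

The conductivity $k$ equals a constant $k^\pm>0$ on $\Omega^\pm$, and $\alpha>0$ is the Kapitza constant. The temperature $T$ satisfies

$$
\begin{aligned}
-k\Delta T&=f &&\text{in }\Omega^+\cup\Omega^-,\\
[T]_\Gamma&=\alpha k^-\nabla T^-\cdot\mathbf n_\Gamma &&\text{on }\Gamma,\\
[k\nabla T\cdot\mathbf n_\Gamma]_\Gamma&=0&&\text{on }\Gamma,\\
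T&=g&&\text{on }\partial\Omega .
\end{aligned}\tag{2.1}
$$

These assumptions hold throughout the paper.

### 2.2. Axis-augmented neural networks

For $n\ge1$, consider the networks $\psi(\mathbf x,z)$ on $\mathbb R^{d+1}$ with $n$ hidden layers of arbitrary width and the activation $\tanh$. The class $\mathcal N_n^\pm$ consists of the functions

$$
T_\theta(\mathbf x)=\psi(\mathbf x,\pm1),\qquad \mathbf x\in\Omega^\pm .
$$

The method of [2] minimizes a sampled version of the residual $\mathcal R$ over this class. For the error bound, we only need the inclusion $\mathcal N_n^\pm\subset H^2(\Omega^\pm)\cap C^1(\Omega^\pm)$.

## 3. Error estimates

The residuals of a function $\phi\in H^2(\Omega^\pm)$ are

$$
\begin{aligned}
\mathcal R^\Omega(\phi)&=\|k\Delta\phi+f\|_{0,\Omega}^2,\\
\mathcal R^\Gamma(\phi)&=\|[\phi]_\Gamma-\alpha k^-\nabla\phi^-\cdot\mathbf n_\Gamma\|_{0,\Gamma}^2+\|[k\nabla\phi\cdot\mathbf n_\Gamma]_\Gamma\|_{0,\Gamma}^2,\\
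\mathcal R^\partial(\phi)&=\|\phi-g\|_{0,\partial\Omega}^2,
\end{aligned}
$$

and $\mathcal R=\mathcal R^\Omega+\mathcal R^\Gamma+\mathcal R^\partial$. This section has two parts.

- Theorem 3.1 is the main result, and it contains (1.1).
- Theorem 3.4 is the companion statement that networks with small residual exist. It is not used in the proof of Theorem 3.1.

The letter $C$ denotes a positive constant that depends only on $\Omega$, $\Gamma$, $k$ and $\alpha$, and may change from line to line.

### 3.1. Error bound by residuals

We use two textbook facts about a bounded open set $G$ with Lipschitz boundary, namely the trace inequality and Green's formula [12, Theorems 1.5.1.3 and 1.5.3.1]. For $v\in H^1(G)$ and $\mathbf p\in H^1(G)^d$,

$$
\|v\|_{0,\partial G}\le C_G\|v\|_{1,G},\qquad
(\mathbf p,\nabla v)_G+(\operatorname{div}\mathbf p,v)_G=(\mathbf p\cdot\mathbf n_G,v)_{\partial G}.
$$

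Add Green's formulas for $\Omega^+$ and $\Omega^-$, and write $a^+b^+-a^-b^-=a^-[b]_\Gamma+[a]_\Gamma b^+$ on the interface. For $v\in H^1(\Omega^\pm)$ and $\mathbf p\in H^1(\Omega^\pm)^d$, this gives

$$
(\mathbf p,\nabla v)_\Omega+(\operatorname{div}\mathbf p,v)_\Omega
+(\mathbf p^-\cdot\mathbf n_\Gamma,[v]_\Gamma)_\Gamma+([\mathbf p\cdot\mathbf n_\Gamma]_\Gamma,v^+)_\Gamma
=(\mathbf p\cdot\mathbf n_\Omega,v)_{\partial\Omega}. \tag{3.1}
$$

**Theorem 3.1.** *In the setting of Subsection 2.1, let $T\in H^2(\Omega^\pm)$ solve (2.1). Then every $\phi\in H^2(\Omega^\pm)$ satisfies*

$$
\|T-\phi\|_{1,\Omega^\pm}^2+\|[T-\phi]_\Gamma\|_{0,\Gamma}^2
\le C\Big(\mathcal R(\phi)+\|k\nabla(T-\phi)\cdot\mathbf n_\Omega\|_{0,\partial\Omega}\,\mathcal R^\partial(\phi)^{1/2}\Big). \tag{3.2}
$$

*If also $T\in C^1(\Omega^\pm)$, then every $T_\theta\in\mathcal N_n^\pm$ satisfies*

$$
\|T-T_\theta\|_{1,\Omega^\pm}^2+\|[T-T_\theta]_\Gamma\|_{0,\Gamma}^2
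\le C\Big(\mathcal R(T_\theta)+M\,\mathcal R^\partial(T_\theta)^{1/2}\Big), \tag{3.3}
$$

*where $M=\|T\|_{C^1(\Omega^\pm)}+\|T_\theta\|_{C^1(\Omega^\pm)}$. In particular, (1.1) holds with $C_*=C(1+M)$.*

*Proof.* Put $v=\phi-T$ and

$$
r_0=k\Delta v,\qquad r_1=[v]_\Gamma-\alpha k^-\nabla v^-\cdot\mathbf n_\Gamma,\qquad r_2=[k\nabla v\cdot\mathbf n_\Gamma]_\Gamma .
$$

Since $T$ solves (2.1), we have $\mathcal R^\partial(\phi)=\|v\|_{0,\partial\Omega}^2$ and

$$
\mathcal R:=\mathcal R(\phi)=\|r_0\|_{0,\Omega}^2+\|r_1\|_{0,\Gamma}^2+\|r_2\|_{0,\Gamma}^2+\|v\|_{0,\partial\Omega}^2. \tag{3.4}
$$

Define $D,N\ge0$ and $B$ by

$$
D^2=\|\nabla v\|_{0,\Omega}^2+\|[v]_\Gamma\|_{0,\Gamma}^2,\qquad
N^2=\|v\|_{0,\Omega}^2+D^2,\qquad
B=(k\nabla v\cdot\mathbf n_\Omega,v)_{\partial\Omega}.
$$

Then $N^2$ is the left-hand side of (3.2), and $\|v^\pm\|_{0,\Gamma}\le CN$ by the trace inequality.

First take $\mathbf p=k\nabla v$ in (3.1). Here $\mathbf p^-\cdot\mathbf n_\Gamma=\alpha^{-1}([v]_\Gamma-r_1)$, so the Cauchy–Schwarz inequality gives

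$$
\begin{aligned}
(k\nabla v,\nabla v)_\Omega+\alpha^{-1}\|[v]_\Gamma\|_{0,\Gamma}^2
&=B-(r_0,v)_\Omega+\alpha^{-1}(r_1,[v]_\Gamma)_\Gamma-(r_2,v^+)_\Gamma\\
&\le |B|+C\mathcal R^{1/2}N .
\end{aligned}\tag{3.5}
$$

Next take $\mathbf p=v\mathbf x$. Here $\operatorname{div}\mathbf p=d\,v+\mathbf x\cdot\nabla v$ and $\mathbf x$ is bounded on $\Omega$, so in the same way

$$
\begin{aligned}
d\,\|v\|_{0,\Omega}^2
&=(v\,\mathbf x\cdot\mathbf n_\Omega,v)_{\partial\Omega}-2(v\mathbf x,\nabla v)_\Omega-\big((v^++v^-)\,\mathbf x\cdot\mathbf n_\Gamma,[v]_\Gamma\big)_\Gamma\\
&\le C(\mathcal R+DN).
\end{aligned}\tag{3.6}
$$

We now use twice the fact that $N^2\le aN+b$ implies $N^2\le a^2+2b$. Adding $D^2\le DN$ to (3.6) yields $N^2\le C(\mathcal R+DN)$, and hence $N^2\le C(\mathcal R+D^2)$. The left-hand side of (3.5) is at least $\min\{k^+,k^-,\alpha^{-1}\}D^2$. Therefore $N^2\le C(\mathcal R+|B|+\mathcal R^{1/2}N)$, and hence

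$$
N^2\le C(\mathcal R+|B|).
$$

The Cauchy–Schwarz inequality for $B$ gives (3.2). For $\phi=T_\theta$ and $T\in C^1(\Omega^\pm)$, we have $\|k\nabla v\cdot\mathbf n_\Omega\|_{0,\partial\Omega}\le CM$, which gives (3.3). □

**Remark 3.2.** The computation (3.6) does the work of the Poincaré inequality quoted in [2, Lemma 3.2]. The trace inequality does not contain that work, since it concerns one subdomain at a time and has the full $H^1$-norm on its right-hand side. The term $\mathcal R^\Gamma(T_\theta)^{1/2}$ arises in [2] because the trace paired with the flux jump is bounded by $C^1$-norms. In (3.5) that trace is bounded by $CN$, so it needs no separate treatment.

### 3.2. Estimates on the residual

For completeness, we also recover [2, Theorem 3.6], which is stated there for $n>1$ and piecewise $W^{3,\infty}$ solutions. As in [2], the argument combines axis augmentation with a known approximation theorem. We use the following case of [13, Theorem 4.1]: on any compact subset of $\mathbb R^{d+1}$, a function in $C^2(\mathbb R^{d+1})$ can be approximated uniformly, together with its derivatives of order at most two, by $\tanh$ networks with one hidden layer.

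**Lemma 3.3.** *Let $n\ge1$, and let $u$ agree on $\Omega^\pm$ with functions $U^\pm\in C^\infty(\mathbb R^d)$. Then $u$ lies in the closure of $\mathcal N_n^\pm$ in $C^2(\Omega^\pm)$.*

*Proof.* For $n=1$, apply the approximation theorem on $\overline\Omega\times[-1,1]$ to

$$
\tfrac{1+z}{2}\,U^+(\mathbf x)+\tfrac{1-z}{2}\,U^-(\mathbf x),
$$

and set $z=\pm1$. If $\psi$ has $n$ hidden layers, then $\delta^{-1}\tanh(\delta\psi)$ has $n+1$. As $\delta\to0$, it converges to $\psi$ uniformly on compact sets, together with its derivatives of order at most two. The claim follows by induction. □

**Theorem 3.4.** *In the setting of Subsection 2.1, let $n\ge1$ and let $T\in H^2(\Omega^\pm)$ solve (2.1). For every $\varepsilon>0$, some $T_\theta\in\mathcal N_n^\pm$ satisfies $\mathcal R(T_\theta)<\varepsilon$.*

*Proof.* By (3.4) and the trace inequality for $v$ and $\nabla v$, we have $\mathcal R(\phi)\le C\|\phi-T\|_{2,\Omega^\pm}^2$. Restrictions of functions in $C^\infty(\mathbb R^d)$ are dense in $H^2(G)$ for every bounded Lipschitz open set $G$ [12, Theorem 1.4.2.1]. By Lemma 3.3, $\mathcal N_n^\pm$ is therefore dense in $H^2(\Omega^\pm)$. □

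## 4. Example

We show that the remaining square root in (3.3) is needed. Harmonic functions were used for a similar purpose, without an interface, in [6].

**Example 4.1** (Circular interface). Let $\Omega$ be the unit disc and $\Omega^-$ the concentric disc of radius $1/2$. Take $k^\pm=\alpha=1$, $f=0$ and $g=0$, so that $T=0$. In polar coordinates $(\rho,\vartheta)$, consider the harmonic polynomials

$$
u_m=m^{-1}\rho^m\cos m\vartheta,\qquad m\ge1 .
$$

They satisfy $|u_m|\le1$ and $|\nabla u_m|=\rho^{m-1}\le1$ on $\Omega$. Direct integration gives

$$
\|\nabla u_m\|_{0,\Omega}^2=\frac{\pi}{m},\qquad
\mathcal R^\Omega(u_m)=0,\qquad
\mathcal R^\Gamma(u_m)=\frac{2\pi}{4^{m}},\qquad
\mathcal R^\partial(u_m)=\frac{\pi}{m^2}.
$$

Hence, for any fixed $\beta>1/2$,

$$
\frac{\|T-u_m\|_{1,\Omega^\pm}^2}{\mathcal R(u_m)+\mathcal R^\Gamma(u_m)^{1/2}+\mathcal R^\partial(u_m)^{\beta}}\longrightarrow\infty
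\qquad\text{as } m\to\infty .
$$

This quotient is continuous in the $C^2(\Omega^\pm)$-norm at each $u_m$. By Lemma 3.3, it also diverges along a sequence in $\mathcal N_n^\pm$ with bounded $C^1(\Omega^\pm)$-norms. Thus the exponent $1/2$ of $\mathcal R^\partial$ cannot be increased in (3.3), or in (1.1), with a constant that is uniform over networks of bounded $C^1$-norm.

## 5. Conclusions

For Lipschitz subdomains and $\alpha>0$, the error bound of Oh and Jo follows from the trace inequality and two substitutions in Green's formula. The same argument shows that the squared error is controlled linearly by the interior and interface residuals, and that only the outer boundary contributes a square root. Like (1.1), our estimates concern the continuous residual $\mathcal R$. They do not address the quadrature error of the sampled loss or the convergence of the optimizer.
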